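\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Err}{\texttt{Err}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bg}{\bm{g}}
\newcommand{\hh}{\bm{h}}
\newcommand{\qq}{\bm{q}}
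\newcommand{\vv}{\bm{v}}
\newcommand{\ww}{\bm{w}}
\newcommand{\xx}{\bm{x}}
\newcommand{\zz}{\bm{z}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}

\title{Projectors and the Max-Margin Classifier:\\ A Short Proof via a Convex Program in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the effect of a linear projection head on downstream classification. For a Gaussian mixture in proportional dimensions, Gui, Ma and Zhong (2023) determined the separability threshold, the margin and the test error of the max-margin classifier, and showed that the limiting error decreases as the projector expands the signal direction.

We give a short, self-contained proof of their theorem in full. It has two ingredients. First, the classifiers that fit the data are described by one convex subset of the plane that does not depend on the projector. This requires only a comparison of expected maxima, which we prove by one integration by parts; neither the convex Gaussian min-max theorem nor concentration of measure is used. Second, the projector enters only through the quadratic form minimized over this set. Uniqueness and convergence then follow from convexity, and monotonicity follows by comparing two minimizers.
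\end{abstract}

\section{Introduction}

In contrastive learning \citep{chen2020}, an encoder is trained together with a projection head, or projector, which is discarded afterwards. A linear classifier can perform quite differently before and after the projector, even when the projector is linear. \citet{gui2023} explain this in two stages. A one-variable analysis of an approximate contrastive loss shows that the projector expands or shrinks the signal direction. Their main theorem (Theorem~5.2 there) then computes the effect of such a projector on the max-margin classifier in high dimensions. That theorem is the subject of this paper.

\subsection{Where the difficulty lies}

A proof of the theorem has to answer two questions.
\begin{enumerate}
\item[\textbf{Q1:}] \textit{Why do the margin and the direction of the classifier have deterministic limits?}
\item[\textbf{Q2:}] \textit{Why does the limiting direction turn towards the signal under expansion?}
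\end{enumerate}
The original proof takes nine lemmas. For Q1 it applies the convex Gaussian min-max theorem (CGMT) and passes through three auxiliary problems to a scalar problem in which the margin, the direction and the projector are coupled. For Q2 it differentiates the optimality conditions of that problem implicitly.

\subsection{Our contributions}

We fix the margin at one and minimize the norm. The constraints are then free of the projector, and both questions have short answers.
\begin{enumerate}
\item For Q1, we show that a single convex function of two variables decides which classifiers fit the data (Proposition~\ref{prop:plane}). Each half of this statement says that the positive part of some supremum is small. A bound on its \emph{expectation} therefore suffices, and the min-max comparison of tail probabilities can be dispensed with. We use an inequality of \citet{khaoulani1992} instead, and give a short proof of it.
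\item For Q2, we compare the minimizers of two quadratic forms over the same set. This gives strict monotonicity in the limit. It also shows that the angle between the classifier and the signal axis is monotone for every separable data set.
\end{enumerate}
The tools taken for granted are the law of large numbers, Markov's inequality, Gaussian integration by parts, separation of convex sets, and Lagrange multipliers in $\RR^2$.

\subsection{Paper organization}

Section~\ref{sec:result} states the theorem, and Section~\ref{sec:plane} reduces it to the plane. Section~\ref{sec:related} discusses earlier work. All proofs are in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:match} checks that our constants are those of \citet{gui2023}.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean norm (the Frobenius norm for matrices), $\bone$ for the all-ones vector, and $\Phi$ for the standard Gaussian distribution function. Inequalities and $x_+=\max\{x,0\}$ apply to vectors coordinatewise. The abbreviation w.h.p.\ means with probability tending to one, and $\xrightarrow{p}$ denotes convergence in probability.

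\section{Effect of the projector on the max-margin classifier}\label{sec:result}

\subsection{Model setup}

Let $(\hh_i,y_i)_{i\le n}$ be i.i.d., with $y_i$ uniform on $\{-1,1\}$ and $\hh_i\mid y_i\sim\calN(y_i\bmu,\bI_p)$. Put $\rho=\norm{\bmu}^2>0$, $\bP_{\bmu}=\rho^{-1}\bmu\bmu^\top$ and $\bP_{\bmu}^\perp=\bI_p-\bP_{\bmu}$. The projector is
\[
\bW_\eta=\bI_p+\eta\bP_{\bmu},\qquad \eta>-1.
\]
It expands the signal if $\eta>0$ and shrinks it if $\eta<0$. With $\zz_i=\bW_\eta\hh_i$, the max-margin classifier $\hat\bbeta$ is a maximizer in
\begin{equation}\label{eq:margin}
\hat\kappa=\max_{\norm{\bbeta}\le1}\ \min_{i\le n}\ y_i\ip{\zz_i}{\bbeta}.
\end{equation}
The data are \emph{linearly separable} if $\hat\kappa>0$, a property that does not depend on $\eta$. For an independent test sample $(\tilde\zz,\tilde y)$, define
\[
\Err(\bbeta;\eta)=\PP\big(\tilde y\ip{\tilde\zz}{\bbeta}<0\big),
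\qquad
\hat u=\frac{\norm{\bP_{\bmu}^\perp\bW_\eta\hat\bbeta}}{\norm{\bP_{\bmu}\bW_\eta\hat\bbeta}}.
\]

\subsection{Asymptotic characterization}

Let $A\sim\calN(\sqrt\rho,1)$ and $Z\sim\calN(0,1)$ be independent. For $\delta>0$ and $t,s,r\in\RR$, set
\[
N_t(s,r)=\big(\E(t-sA-rZ)_+^2\big)^{1/2},\qquad
\Psi_t(s,r)=\sqrt\delta\,N_t(s,r)-r.
\]
The threshold is $\delta^*(\rho)=\big(\min_{s\in\RR}N_0(s,1)\big)^{-2}$. With $c=(1+\eta)^{-2}$, consider the planar program
\begin{equation}\label{eq:planar}
\text{minimize}\quad Q_c(s,r):=cs^2+r^2\qquad\text{subject to}\quad\Psi_1(s,r)\le0.
\end{equation}
We will see that for $\delta<\delta^*(\rho)$ it has a unique solution $(s^*,r^*)$, and that $s^*,r^*>0$. Define
\[
\kappa^*(\rho,\eta)=Q_c(s^*,r^*)^{-1/2},\qquad u^*(\rho,\eta)=r^*/s^*.
\]

\begin{theorem}[{\citealp[Theorem 5.2]{gui2023}}]\label{thm:main}
Fix $\rho>0$ and $\eta>-1$, and let $n,p\to\infty$ with $n/p\to\delta\in(0,\infty)$.
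\begin{enumerate}
\item (non-separability) For $\delta>\delta^*(\rho)$, w.h.p.\ the data are not linearly separable and $\hat\bbeta=\bzero$ is the only solution of \eqref{eq:margin}.
\item (separability) For $\delta<\delta^*(\rho)$, w.h.p.\ \eqref{eq:margin} has exactly one solution, and $\hat\kappa\xrightarrow{p}\kappa^*(\rho,\eta)>0$.
\item (monotonicity of error) For $\delta<\delta^*(\rho)$,
\[
\hat u\xrightarrow{p}u^*(\rho,\eta),\qquad
\Err(\hat\bbeta;\eta)\xrightarrow{p}\Phi\left(-\sqrt{\frac{\rho}{1+u^*(\rho,\eta)^2}}\right),
\]
and both limits are strictly decreasing in $\eta$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendices~\ref{sec:p1}--\ref{sec:p3}.

\section{Reduction to the plane}\label{sec:plane}

\subsection{Moving the projector into the objective}

Rotate the coordinates so that $\bmu=(\sqrt\rho,0,\dots,0)$, and let $d=p-1$. The matrix with rows $y_i\hh_i^\top$ is then $[\ba,\bG]$. Here $\ba\in\RR^n$ consists of i.i.d.\ copies of $A$, and $\bG\in\RR^{n\times d}$ is an independent standard Gaussian matrix. Write $\bW_\eta\bbeta=(s,\ww)\in\RR\times\RR^d$. Then
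\[
y_i\ip{\zz_i}{\bbeta}=(s\ba+\bG\ww)_i,\qquad \norm{\bbeta}^2=cs^2+\norm{\ww}^2.
\]
Dividing a separating $\bbeta$ by its margin turns \eqref{eq:margin} into
\begin{equation}\label{eq:svm}
\text{minimize}\quad Q_c(s,\norm{\ww})\qquad\text{subject to}\quad s\ba+\bG\ww\ge\bone.
\end{equation}
The data are separable exactly when \eqref{eq:svm} is feasible. In that case strict convexity gives a unique solution $(\hat s,\hat\ww)$, so $\hat\bbeta$ is unique too, and $\bW_\eta\hat\bbeta=\hat\kappa\,(\hat s,\hat\ww)$. Put $\hat r=\norm{\hat\ww}$. Given the data, $\tilde y\ip{\tilde\zz}{\hat\bbeta}$ is distributed as $\hat\kappa(\hat sA+\hat rZ)$. Hence
\begin{equation}\label{eq:readoff}
\hat\kappa=Q_c(\hat s,\hat r)^{-1/2},\qquad
\hat u=\frac{\hat r}{|\hat s|},\qquad
\Err(\hat\bbeta;\eta)=\Phi\left(-\frac{\sqrt\rho\,\hat s}{\sqrt{\hat s^2+\hat r^2}}\right).
\end{equation}

\subsection{Which classifiers fit the data?}

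The next proposition links the constraint in \eqref{eq:svm} to the constraint in \eqref{eq:planar}. It does not involve $\eta$.

\begin{proposition}\label{prop:plane}
Let $n/d\to\delta\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Fix $t\in\{0,1\}$ and $R,\veps>0$. W.h.p., every $(s,\ww)$ with $s^2+\norm{\ww}^2\le R^2$ and $s\ba+\bG\ww\ge t\bone$ satisfies $\Psi_t(s,\norm{\ww})\le\veps$.
\item[(b)] Fix $(s,r)$ with $\Psi_1(s,r)<0$. W.h.p., some $\ww$ with $\norm{\ww}\le r$ satisfies $s\ba+\bG\ww\ge\bone$.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{sec:pplane}.
\medskip

The theorem now has a simple picture. Inflate the ellipse $Q_c=\text{const}$ until it touches the convex set $\{\Psi_1\le0\}$. The size of the ellipse gives the margin, and the point of contact gives the direction of the classifier. Increasing $\eta$ stretches the ellipse along the signal axis and leaves the set unchanged, so the contact point slides towards that axis.

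\section{Discussion and related work}\label{sec:related}

\subsection{What has become simpler}

The table compares our argument with Appendix~C.2 of \citet{gui2023}. We use none of the results proved there.

\begin{center}
\small
\begin{tabular}{p{0.19\textwidth}p{0.39\textwidth}p{0.32\textwidth}}
\toprule
Task & Original proof & This proof\\
\midrule
Removing $\bG$ & CGMT (cited), three auxiliary problems, an exchange of limits & One inequality for expected maxima (proved), then Markov\\[3pt]
Existence of $u^*$ & Growth estimates, with separate cases $\delta\le2$ and $\delta>2$ & Nearest point of a convex set, and the sign of one derivative\\[3pt]
Limits of $\hat\kappa$, $\hat u$ & Separate arguments, with cone-constrained problems for $\hat u$ & One compactness argument\\[3pt]
Monotonicity & Implicit function theorem, mixed derivatives, a continuity lemma & Comparison of two minimizers\\
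\bottomrule
\end{tabular}
\end{center}

Our proof is still a Gaussian comparison argument. The comparison, however, concerns a plain maximum and its mean, and its proof is included. The earlier analyses of the margin listed below start from Gordon's min-max theorem for tail probabilities, or from the CGMT built on it \citep{gordon1985,thrampoulidis2015}.

\subsection{Related work}

\paragraph{Asymptotics of max-margin classifiers.}
The closest predecessor of Theorem~\ref{thm:main} is due to \citet{deng2019}, whose results cover $\eta=0$. They also use the minimum-norm formulation, and they extend the CGMT to handle feasibility and unbounded domains. The constraint $\Psi_1\le0$ appears, in polar coordinates, in their Proposition~3.3. Related models are treated by \citet{montanari2019}, \citet{kammoun2020} and \citet{lyu2025}, and by \citet{javanmard2020}, who allow a covariance having $\bmu$ as an eigenvector. \citet{stojnic2013} obtained the capacity of the spherical perceptron by applying a one-sided comparison to a feasibility problem and to its dual. The two halves of Proposition~\ref{prop:plane} follow his plan. Pairing a norm bound with a bound valid for all interpolators is the approach of \citet{koehler2021} and \citet{zhou2022}.

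\paragraph{Comparison inequalities and monotonicity.}
Lemma~\ref{lem:compare} is a form of Theorem~1 of \citet{khaoulani1992}, who combined it with the inequalities of Markov and Poincar\'e to prove a Dvoretzky-type theorem. Our proof of it uses the soft maximum, as \citet{chatterjee2005} did for the Sudakov--Fernique inequality. Comparing the minimizers for two weights is a classical device in the theory of penalty methods \citep{fiacco1968}. What we add is the observation that these elementary tools suffice for all of Theorem~\ref{thm:main}.

\appendix

\section{Proofs for Sections~\ref{sec:result} and~\ref{sec:plane}}\label{sec:proofs}

\subsection{Preliminaries}

As functions of $(t,s,r)$, both $N$ and $\Psi$ are positively homogeneous of degree one. They are convex, hence continuous, by $(x+y)_+\le x_++y_+$ and the triangle inequality in $L^2$.

If $(s,r)\ne(0,0)$, then $t-sA-rZ$ is a nondegenerate Gaussian, so $N_t(s,r)>0$. Also $N_1(0,0)=1$. Thus $N_1$ is positive everywhere. It follows that $\Psi_1(s,r)\le0$ forces $r>0$, and, by differentiation under the expectation, that $\Psi_1$ is continuously differentiable.

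By homogeneity, $N_0(s,r)$ is at least a positive multiple of $\norm{(s,r)}$. The minimum defining $\delta^*=\delta^*(\rho)$ is therefore attained and positive, and
\begin{equation}\label{eq:threshold}
\min_{s\in\RR}\Psi_0(s,1)=\sqrt{\delta/\delta^*}-1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main} (1)}\label{sec:p1}

Let $\delta>\delta^*$. Then $\Psi_0$ is positive on the compact half circle $\{s^2+r^2=1,\ r\ge0\}$. For $r>0$ this follows from \eqref{eq:threshold} and homogeneity, and for $r=0$ from $N_0(\pm1,0)>0$. Apply Proposition~\ref{prop:plane}(a) with $t=0$, $R=1$, and $\veps$ below the minimum of $\Psi_0$ on the half circle. W.h.p.\ no unit vector $(s,\ww)$ satisfies $s\ba+\bG\ww\ge\bzero$. On this event every $\bbeta\ne\bzero$ has a negative margin, so the data are not separable and $\hat\bbeta=\bzero$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (2)}\label{sec:p2}

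\paragraph{Step 1: solving the planar program.}
Let $\delta<\delta^*$. By \eqref{eq:threshold} and continuity, $\Psi_t(s,1)<0$ for some $s$ and some $t>0$. By homogeneity, the point $x^\circ=(s/t,1/t)$ has $\Psi_1(x^\circ)<0$. So $\{\Psi_1\le0\}$ is nonempty, closed and convex, and the positive definite form $Q_c$ has a unique minimizer $x^*=(s^*,r^*)$ on it. We have $r^*>0$, and hence $q:=Q_c(x^*)>0$.

\paragraph{Step 2: convergence.}
Fix $\veps>0$. By convexity, $\Psi_1<0$ on the segment $(x^*,x^\circ]$. Choose a point of this segment with $Q_c\le q+\veps$ and apply Proposition~\ref{prop:plane}(b) to it. W.h.p.\ \eqref{eq:svm} is feasible, so that $\hat\bbeta$ is unique, and $Q_c(\hat s,\hat r)\le q+\veps$. This confines $(\hat s,\hat r)$ to a fixed disc. Proposition~\ref{prop:plane}(a) with $t=1$ now shows that w.h.p.
\[
(\hat s,\hat r)\in K_\veps:=\{Q_c\le q+\veps\}\cap\{\Psi_1\le\veps\}.
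\]
The compact sets $K_\veps$ decrease to $\{x^*\}$ as $\veps\downarrow0$, so every neighborhood of $x^*$ contains one of them. Therefore
\begin{equation}\label{eq:conv}
(\hat s,\hat r)\xrightarrow{p}(s^*,r^*),
\end{equation}
and \eqref{eq:readoff} gives $\hat\kappa\xrightarrow{p}q^{-1/2}=\kappa^*$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (3)}\label{sec:p3}

\paragraph{Step 1: the sign of $s^*$.}
The convex program \eqref{eq:planar} has the strictly feasible point $x^\circ$, so there is a Lagrange multiplier $\lambda\ge0$ with
\begin{equation}\label{eq:kkt}
(cs^*,r^*)=-\lambda\nabla\Psi_1(x^*).
\end{equation}
Since $r^*>0$, we have $\lambda>0$. By independence of $A$ and $Z$,
\[
\partial_s\Psi_1(0,r^*)=-\frac{\sqrt{\delta\rho}\;\E(1-r^*Z)_+}{N_1(0,r^*)}<0.
\]
If $s^*\le0$, convexity would give $\partial_s\Psi_1(x^*)<0$, and \eqref{eq:kkt} would give $s^*>0$, a contradiction. Hence $s^*>0$. The limits of $\hat u$ and $\Err(\hat\bbeta;\eta)$ now follow from \eqref{eq:readoff} and \eqref{eq:conv}.

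\paragraph{Step 2: comparing two projectors.}
Let $(s_1,r_1)$ and $(s_2,r_2)$ solve \eqref{eq:planar} for $0<c_1<c_2$. These points are distinct, because in \eqref{eq:kkt} the point $x^*$ determines $\lambda$ through the second coordinate, and then $c$ through the first. Both programs have the same feasible set, so uniqueness gives $Q_{c_1}(s_1,r_1)<Q_{c_1}(s_2,r_2)$ and $Q_{c_2}(s_2,r_2)<Q_{c_2}(s_1,r_1)$. That is,
\begin{equation}\label{eq:exchange}
c_1(s_1^2-s_2^2)<r_2^2-r_1^2<c_2(s_1^2-s_2^2).
\end{equation}
The outer terms force $s_1>s_2$, and then the first inequality gives $r_1<r_2$. Thus $u^*=r^*/s^*$ is strictly increasing in $c=(1+\eta)^{-2}$, hence strictly decreasing in $\eta$. The limiting error is a strictly increasing function of $u^*$, so it is strictly decreasing in $\eta$ as well. \qed

\begin{remark}
The feasible set of \eqref{eq:svm} is also independent of $c$, so its solutions satisfy \eqref{eq:exchange} with weak inequalities. Hence $\hat u\in[0,\infty]$ is nonincreasing in $\eta$ for every separable data set, whatever its size or distribution.
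\end{remark}

\subsection{Proof of Proposition~\ref{prop:plane}}\label{sec:pplane}

Let $\bxi\in\RR^n$ and $\bg\in\RR^d$ be standard Gaussian vectors, with $\ba,\bG,\bxi,\bg$ independent. We need one lemma, which is proved in Appendix~\ref{sec:pcompare}.

\begin{lemma}[\citealp{khaoulani1992}]\label{lem:compare}
Let $L>0$. For any countable family of vectors $\ww_i\in\RR^d$ and $L$-Lipschitz functions $f_i:\RR^n\to\RR$,
\[
\E\sup_i\big[f_i(\bG\ww_i)\big]_+\le\E\sup_i\big[f_i(\norm{\ww_i}\bxi)+L\ip{\bg}{\ww_i}\big]_+.
\]
\end{lemma}

We apply the lemma conditionally on $\ba$ and then average over $\ba$. Our families depend continuously on a Euclidean index, so their suprema may be taken over countable dense subsets.

\paragraph{Step 1: the law of large numbers.}
For fixed $t\in\{0,1\}$ and $R>0$, define
\[
\Psi_t^{(n)}(s,r)=\frac{\norm{(t\bone-s\ba-r\bxi)_+}-r\norm{\bg}}{\sqrt d},\qquad
D_n=\sup_{s^2+r^2\le R^2}\big|\Psi_t^{(n)}(s,r)-\Psi_t(s,r)\big|.
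\]
At each point, $\Psi_t^{(n)}\xrightarrow{p}\Psi_t$. The function $\Psi_t^{(n)}$ is Lipschitz with constant $M_n=(\sqrt n+\norm{\ba}+\norm{\bxi}+\norm{\bg})/\sqrt d$, and $\sup_n\E M_n^2<\infty$. Taking finite nets of the disc gives $D_n\xrightarrow{p}0$. Since $|\Psi_t^{(n)}|\le(1+R)M_n$ on the disc, $D_n$ is bounded in $L^2$. Hence $\E D_n\to0$.

\paragraph{Step 2: proof of (a).}
To each $(s,\ww)$ with $s^2+\norm{\ww}^2\le R^2$, attach the vector $\ww$ and the $1$-Lipschitz function
\[
f_{s,\ww}(\xx)=\sqrt d\,\Psi_t(s,\norm{\ww})-\norm{(t\bone-s\ba-\xx)_+}.
\]
With $r=\norm{\ww}$, the bound $\ip{\bg}{\ww}\le r\norm{\bg}$ gives
\[
f_{s,\ww}(r\bxi)+\ip{\bg}{\ww}\le\sqrt d\,\big(\Psi_t(s,r)-\Psi_t^{(n)}(s,r)\big)\le\sqrt d\,D_n.
\]
By Lemma~\ref{lem:compare} and Markov's inequality, $\sup_{s,\ww}f_{s,\ww}(\bG\ww)\le\veps\sqrt d$ with probability at least $1-\E D_n/\veps$. If $s\ba+\bG\ww\ge t\bone$, then $f_{s,\ww}(\bG\ww)=\sqrt d\,\Psi_t(s,\norm{\ww})$. This proves (a).

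\paragraph{Step 3: proof of (b).}
Let $\Psi_1(s,r)=-\veps<0$, so that $r>0$. Take $t=1$ and $R=\norm{(s,r)}$ in Step~1. To each unit vector $\vv\ge\bzero$ in $\RR^n$, attach the $r$-Lipschitz function
\[
f_{\vv}(\xx)=\ip{\vv}{\bone-s\ba}-r\norm{\xx}+\veps\sqrt d,\qquad\xx\in\RR^d.
\]
We use Lemma~\ref{lem:compare} with $(\bG^\top,\bg,-\bxi)$ in place of $(\bG,\bxi,\bg)$. Since $\ip{\vv}{\zz}\le\norm{\zz_+}$ for every $\zz\in\RR^n$,
\[
f_{\vv}(\bg)-r\ip{\bxi}{\vv}
=\ip{\vv}{\bone-s\ba-r\bxi}-r\norm{\bg}+\veps\sqrt d
\le\sqrt d\,\big(\Psi_1^{(n)}(s,r)+\veps\big)\le\sqrt d\,D_n.
\]
So with probability at least $1-\E D_n/\veps$ we have $\sup_{\vv}f_{\vv}(\bG^\top\vv)<\veps\sqrt d$, and hence
\begin{equation}\label{eq:dual}
\ip{\vv}{\bone-s\ba}<r\norm{\bG^\top\vv}\qquad\text{for all unit vectors }\vv\ge\bzero.
\end{equation}
On this event the compact convex set $\{\bG\ww:\norm{\ww}\le r\}$ meets the closed convex set $\{\xx:\xx\ge\bone-s\ba\}$. Otherwise a unit vector $\vv$ would separate them strictly:
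\[
r\norm{\bG^\top\vv}<\inf_{\xx\ge\bone-s\ba}\ip{\vv}{\xx}.
\]
The infimum is finite only if $\vv\ge\bzero$, and then it equals $\ip{\vv}{\bone-s\ba}$, contradicting \eqref{eq:dual}. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}\label{sec:pcompare}

By scaling and monotone convergence, we may take $L=1$ and the family finite. Adjoining the vector $\bzero$ with the function $0$ produces the positive parts, so it suffices to prove the inequality without them. Convolution with a narrow Gaussian approximates $f_i$ uniformly and keeps it $1$-Lipschitz. We may thus assume that each $f_i$ is smooth with bounded second derivatives.

For $b>0$, define the following functions of $(\bG,\bxi,\bg)$:
\[
X_i=f_i(\bG\ww_i+\norm{\ww_i}\bxi)+\ip{\bg}{\ww_i},\qquad
F=\frac1b\log\sum_ie^{bX_i},\qquad
\pi_i=\frac{e^{bX_i}}{\sum_je^{bX_j}}.
\]
In each of the three blocks of variables, the Laplacian of $F$ is
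\[
\Delta F=\sum_i\pi_i\,\Delta X_i+\frac b2\sum_{i,j}\pi_i\pi_j\norm{\nabla X_i-\nabla X_j}^2.
\]
For the first sum, note that $\Delta_{\bG}X_i=\norm{\ww_i}^2\Delta f_i=\Delta_{\bxi}X_i$ and $\Delta_{\bg}X_i=0$. For the second, let $\qq_i=\nabla f_i(\bG\ww_i+\norm{\ww_i}\bxi)$, so that $\norm{\qq_i}\le1$. The gradients of $X_i$ in $\bG$, $\bxi$ and $\bg$ are $\qq_i\ww_i^\top$, $\norm{\ww_i}\qq_i$ and $\ww_i$, and
\begin{align*}
\norm{\qq_i\ww_i^\top-\qq_j\ww_j^\top}^2-\big\lVert\,\norm{\ww_i}\qq_i-\norm{\ww_j}\qq_j\big\rVert^2
&=2\ip{\qq_i}{\qq_j}\big(\norm{\ww_i}\norm{\ww_j}-\ip{\ww_i}{\ww_j}\big)\\
&\le2\big(\norm{\ww_i}\norm{\ww_j}-\ip{\ww_i}{\ww_j}\big)\le\norm{\ww_i-\ww_j}^2.
\end{align*}
Hence $\Delta_{\bG}F\le\Delta_{\bxi}F+\Delta_{\bg}F$ everywhere. Put $U_\tau=(\sqrt{1-\tau}\,\bG,\sqrt\tau\,\bxi,\sqrt\tau\,\bg)$. The first and second derivatives of $F$ are bounded, so Gaussian integration by parts gives
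\[
\frac{\mathrm d}{\mathrm d\tau}\E F(U_\tau)=\frac12\,\E\big[(\Delta_{\bxi}F+\Delta_{\bg}F-\Delta_{\bG}F)(U_\tau)\big]\ge0,\qquad0<\tau<1.
\]
Thus $\E F(\bG,\bzero,\bzero)\le\E F(\bzero,\bxi,\bg)$. As $b\to\infty$, $F$ tends uniformly to $\max_iX_i$, and the lemma follows. \qed

\section{Agreement with the original constants}\label{sec:match}

The proof above does not use this appendix. \citet{gui2023} define the threshold as the reciprocal of
\[
\inf_{u>0}u^{-2}\,\E\big(\sqrt{1+u^2}\,Z-\sqrt\rho\big)_+^2=\inf_{s>0}N_0(s,1)^2,
\]
where we substituted $s=1/u$. For $s>0$, replacing $s$ by $-s$ raises the mean of $-sA-Z$ and preserves its variance, so $N_0(-s,1)\ge N_0(s,1)$. With continuity at $s=0$, this shows that their threshold is our $\delta^*$.

Now let $\delta<\delta^*$. Their limiting margin is the supremum of those $\kappa\ge0$ for which $\inf_{u\ge0}f(u,\kappa)\le0$, where
\[
f(u,\kappa)=-u^2+\delta\,\E\big(\sqrt{1+u^2}\,Z+\kappa\sqrt{u^2+c}-\sqrt\rho\big)_+^2.
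\]
Their limiting ratio is the smallest minimizer of $f(\cdot,\kappa)$ at that value of $\kappa$. For $\kappa>0$ and $u\ge0$, put $s=(\kappa\sqrt{u^2+c})^{-1}$ and $r=us$. Then
\[
Q_c(s,r)=\kappa^{-2},\qquad f(u,\kappa)=s^{-2}\,\Psi_1(s,r)\big(\Psi_1(s,r)+2r\big).
\]
If $\kappa>\kappa^*$, then $\Psi_1$ has a minimum $\veps>0$ on the ellipse $Q_c=\kappa^{-2}$, so $f(\cdot,\kappa)\ge c\kappa^2\veps^2>0$. If $\kappa=\kappa^*$, the only point of the ellipse with $\Psi_1\le0$ is $x^*$, so $f(u,\kappa^*)\le0$ exactly when $u=u^*$. Their two limits are therefore our $\kappa^*$ and $u^*$, and the minimizer of $f(\cdot,\kappa^*)$ is unique.

\end{document}
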